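# Optimal sketch size for minimal residual model reduction over arbitrary parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabanov and Nouy showed that a minimal residual reduced model of dimension $r$ can be computed from a random sketch. For a system with $m$ affine terms and an infinite parameter set, their guarantee takes a sketch with order $mr$ rows. We determine the size that is actually required. To keep the squared residual within a factor $1+\varepsilon$ of its minimum at every parameter value, order $\min\{rm,(r+m)/\varepsilon\}$ rows are sufficient and, in the worst case, necessary. The lower bound covers every sketching matrix, including those built with full knowledge of the problem. For real systems with $1/\varepsilon\ll m\ll r$ we find the exact leading term, $(1+1/\varepsilon)r$. A Gaussian matrix attains it, so a continuum of parameter values asymptotically costs no more Gaussian rows than a single value. We also give explicit non-asymptotic guarantees, which extend to dictionary-based approximation. None of the bounds depends on the conditioning of the system or on the regularity of its coefficients.

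## 1. Introduction

This article concerns families of linear systems

$$A(\mu)u(\mu)=b(\mu),\qquad \mu\in\mathcal P, \tag{1}$$

in which $A(\mu)$ is a large invertible matrix and the data have an affine representation

$$A(\mu)=\sum_{i=1}^m\theta_i(\mu)A_i,\qquad b(\mu)=\sum_{i=1}^m\theta_i(\mu)b_i. \tag{2}$$

The set $\mathcal P$ and the scalar functions $\theta_i$ are arbitrary. Separate expansions with $m_A$ and $m_b$ terms give (2) with $m\le m_A+m_b$.

The minimal residual (minres) method approximates $u(\mu)$ by the element of an $r$-dimensional space $U_r$ with the smallest residual. In [1, 2], Balabanov and Nouy compress all residuals with one matrix $\Theta$ of $k$ rows. This leaves a $k\times r$ least-squares problem for each $\mu$, so $k$ governs the cost of the reduced model. They prove that quasi-optimality is preserved when $\Theta$ embeds the span of the residuals at $\mu$ [2, Propositions 3.2–3.3 and 4.4–4.5]. For finite $\mathcal P$ and fixed accuracy, a union bound gives $k=\mathcal O(r+\log\#\mathcal P)$. For infinite $\mathcal P$ they embed the span of the residuals at all parameter values, whose dimension can be $m(r+1)$. An alternative, discussed in [2, Remark 3.4], is to adapt $\Theta$ to the problem, as with the empirical test spaces of Taddei [3].

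For a single real least-squares problem, sketching is well understood. A Gaussian sketch increases the squared residual by an expected fraction $r/(k-r-1)$ [4]. Epperly and Webber [5] proved that no oblivious sketch has a better worst case as the ambient dimension grows. Such lower bounds do not apply to adapted sketches, since $r$ well-chosen rows solve a single problem exactly.

Less is known for infinite families. Dirksen [6] embeds infinite unions of subspaces, given covering estimates for the family. Kressner and Lam [7] reuse one sketch for parameter-dependent low-rank approximation and bound the error in $L^2$ over the parameters. Closest to our setting is the work of Zhang and Kileel [8, 9] on images of polynomial maps. Residuals are bilinear in $\theta$ and the reduced coordinates, so [9, Example 2.9] embeds them with distortion $\omega$ using $\mathcal O(\omega^{-2}(r+m)\log(r+m))$ rows. The loss in the residual is of second order in $\omega$; see, for instance, [10, Proposition 4.1]. Together these results give $k=\mathcal O(\varepsilon^{-1}(r+m)\log(r+m))$ for a loss factor $1+\varepsilon$. Apart from the trivial bound $m(r+1)$, this is the best that we can extract from earlier work.

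### 1.1 Contributions and outline

Let $k^*(r,m,\varepsilon)$ be the number of rows that the best sketch needs, on the worst problem, to keep the squared residual within a factor $1+\varepsilon$ of its minimum on all of $\mathcal P$. Our main result, Theorem 3.4, states that

$$\frac1{30}\min\Big\{rm,\frac{r+m}{\varepsilon}\Big\}\le k^*(r,m,\varepsilon)\le100\min\Big\{rm,\frac{r+m}{\varepsilon}\Big\} \tag{3}$$

for $r\ge2$, $m\ge4$ and $0<\varepsilon\le1$. For real problems with $1/\varepsilon\ll m\ll r$, it gives

$$k^*(r,m,\varepsilon)=(1+o(1))\Big(1+\frac1\varepsilon\Big)r. \tag{4}$$

A Gaussian sketch attains (4). In this regime, therefore, no way of choosing a parameter-independent test space improves on an oblivious choice in the worst case, even by a constant factor.

The upper bound in (4) needs estimates that lose no constant factor on $r$. We obtain them from a two-sided comparison between the ranges of a matrix pencil and a Wishart matrix. The lower bounds come from a problem in which a few affine terms generate so many right-hand sides that no sketch can adapt to all of them.

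Section 2 fixes notation and states the comparison. Section 3 treats the minres projection, and Section 4 treats dictionaries. Proofs are collected in the Appendix.

## 2. Preliminaries

We follow the notation of [2]. Let $\mathbb K=\mathbb R$ or $\mathbb C$. The space $U=\mathbb K^n$ has the norm $\|x\|_U=\|Qx\|$, where $\|\cdot\|$ is the Euclidean norm and $R_U=Q^{\mathrm H}Q$ is positive definite. The dual norm is $\|y\|_{U'}=\|R_U^{-1}y\|_U$. The residual of $w\in U$ is $\mathbf r(w;\mu)=b(\mu)-A(\mu)w$. We write $P_W$ for the orthogonal projector onto a subspace $W$.

### 2.1 Random sketching

Any matrix $\Theta\in\mathbb K^{k\times n}$ defines the semi-norms

$$\|x\|_U^\Theta=\|\Theta x\|,\qquad \|y\|^\Theta_{U'}=\|\Theta R_U^{-1}y\|.$$

Restricting the dual norm to a $k$-dimensional test space is a special case. We call $\Theta$ a *Gaussian sketch* if $\Theta=k^{-1/2}GQ$, where $G$ has $k$ rows and independent real $\mathcal N(0,1)$ entries. For a subspace $W\subset U$ we set

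$$R_r(W;\mu)=\operatorname{span}\{R_U^{-1}\mathbf r(w;\mu):w\in W\}.$$

### 2.2 Ranges of a matrix pencil

A *pencil* with $m$ terms and $r$ columns is a map $M(\theta)=\sum_{i=1}^m\theta_iM_i$, with $M_i\in\mathbb K^{N\times r}$ and $\theta\in\mathbb K^m$. Let $P_\theta$ be the orthogonal projector onto the range of $M(\theta)$. For a standard Gaussian vector $g\in\mathbb K^N$, normalized by $\mathbb E|g_i|^2=1$, define

$$Z^+=\sup_{\theta}\|P_\theta g\|^2,\qquad Z^-=\inf_{\theta:\ M(\theta)\text{ injective}}\|P_\theta g\|^2 .$$

The projector $P_\theta$ can vary arbitrarily fast with $\theta$. Over $\mathbb C$, the extreme case is nevertheless the perfectly conditioned pencil $M(\theta)z=\theta\otimes z$, for which both inequalities below are equalities.

**Proposition 2.1.** *Let $\mathbb K=\mathbb C$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Xi\Xi^{\mathrm H}$, where $\Xi$ is a standard complex Gaussian $m\times r$ matrix. For every pencil and every $t>0$,*

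$$\mathbb P(Z^+>t)\le\mathbb P(\lambda_1>t),\qquad \mathbb P(Z^-<t)\le\mathbb P(\lambda_m<t).$$

*Proof.* See the Appendix.

The proof bounds probabilities by dimensions of spaces of symmetric tensors, and these dimensions do not depend on the conditioning. Its ingredients are known: averages over the symmetric subspace (see [11], and [12] for a related moment method for tensor norms), a classical limit through coherent states in the spirit of [13], and Johansson's passage from partitions to Wishart eigenvalues [14].

**Corollary 2.2.** *For every real pencil,*

$$\mathbb EZ^+\le r+4\sqrt{rm}+2m,\qquad \mathbb EZ^-\ge r-6\sqrt{rm}. \tag{5}$$

*Moreover, let $G$ be a standard real Gaussian $k\times N$ matrix with $\sqrt k\ge\sqrt r+2\sqrt m$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $x$ in the range of any $M(\theta)$ satisfies*

$$\big|\,\|Gx\|-\sqrt k\,\big|\le\sqrt r+2\sqrt m+t. \tag{6}$$

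*Proof.* See the Appendix.

## 3. Minimal residual projection

Fix an $r$-dimensional subspace $U_r\subset U$. A sketched minres projection $u_r(\mu)$ is a minimizer of $\|\mathbf r(w;\mu)\|_{U'}^\Theta$ over $w\in U_r$. We define the *excess* $\mathcal E(\Theta)$ as the smallest $\varepsilon\ge0$ such that

$$\|\mathbf r(u_r(\mu);\mu)\|_{U'}^2\le(1+\varepsilon)\min_{w\in U_r}\|\mathbf r(w;\mu)\|_{U'}^2$$

for every $\mu\in\mathcal P$ and every minimizer $u_r(\mu)$. If there is no such $\varepsilon$, the excess is infinite.

The excess also controls the error. Let $\zeta_r(\mu)$ and $\iota_r(\mu)$ be the minimum and maximum of $\|A(\mu)x\|_{U'}/\|x\|_U$ over nonzero $x\in\operatorname{span}\{u(\mu)\}+U_r$. These definitions give

$$\|u(\mu)-u_r(\mu)\|_U\le\sqrt{1+\mathcal E(\Theta)}\;\frac{\iota_r(\mu)}{\zeta_r(\mu)}\,\|u(\mu)-P_{U_r}u(\mu)\|_U .$$

### 3.1 Gaussian sketches

We begin with an explicit bound. Set $\beta=1$ for $\mathbb K=\mathbb R$ and $\beta=2$ for $\mathbb K=\mathbb C$.

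**Proposition 3.1.** *Let $\Theta$ be a Gaussian sketch, let $0<\delta<1$, and assume that*

$$\omega:=\frac{\sqrt\beta\,(\sqrt{r+1}+2\sqrt m)+\sqrt{2\log(2/\delta)}}{\sqrt k}<1. \tag{7}$$

*With probability at least $1-\delta$,*

$$(1-\omega)\|x\|_U\le\|x\|_U^\Theta\le(1+\omega)\|x\|_U\quad\text{for all }\mu\in\mathcal P,\ x\in R_r(U_r;\mu). \tag{8}$$

*Any matrix satisfying (8) has $\mathcal E(\Theta)\le4\omega^2/(1-\omega^2)^2$.*

*Proof.* See the Appendix.

Property (8) is the hypothesis of [2, Proposition 3.3], with accuracy $2\omega+\omega^2$, at all parameter values at once. For real problems with $m\ll r\ll k$, it bounds the excess by about $4r/k$. The next result removes the factor $4$ and also covers $k$ proportional to $r$.

**Proposition 3.2.** *Consider any sequence of real problems with $m/r\to0$, and Gaussian sketches with $\liminf k/r>1$. For every $\alpha>0$,*

$$\mathbb P\Big(\mathcal E(\Theta)\le(1+\alpha)\frac r{k-r}\Big)\to1.$$

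*Proof.* See the Appendix.

Thus the largest loss over $\mathcal P$ is asymptotically no greater than the expected loss $r/(k-r-1)$ at one parameter value. In particular, the guarantee covers parameter values chosen after the sketch is drawn, for instance by an optimization loop.

### 3.2 Arbitrary sketches

We now allow $\Theta$ to depend on $A(\cdot)$, $b(\cdot)$, $\mathcal P$ and $U_r$ in any way.

**Proposition 3.3.** *Let $s,p,d$ be positive integers with $s\le p$, $(s+1)d\le r$ and $(s+1)p+2\le m$. Over either field there are a problem (1)–(2) and an $r$-dimensional space $U_r$ such that every $\Theta\in\mathbb K^{k\times n}$ with $\mathcal E(\Theta)\le\varepsilon$ satisfies*

$$k\ge\frac{pd}{1+\varepsilon d}\qquad\text{and}\qquad k\ge sd\left(1+\frac{p-s+1}{s+\varepsilon(p-s)}\right). \tag{9}$$

*The right-hand side of this problem does not depend on $\mu$.*

*Proof.* See the Appendix.

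### 3.3 Optimal size of a sketch

Let $k^*(r,m,\varepsilon)$ be the least $k$ with the following property: every problem (1)–(2), of any dimension $n$, and every $r$-dimensional $U_r$ admit a matrix $\Theta\in\mathbb K^{k\times n}$ with $\mathcal E(\Theta)\le\varepsilon$.

**Theorem 3.4.**

*(i) Over either field, (3) holds for all $r\ge2$, $m\ge4$ and $0<\varepsilon\le1$.*

*(ii) Over $\mathbb R$, (4) holds along any sequence for which $\varepsilon$ is bounded above, $m\varepsilon\to\infty$ and $m/r\to0$.*

*Proof.* See the Appendix.

The two terms in (3) correspond to two constructions: an orthonormal basis of the span of all residuals, and a Gaussian sketch. The smaller of the two is always optimal up to a constant in the worst case.

## 4. Dictionary-based minimal residual method

Let $\mathcal D_K$ be a fixed dictionary of $K\ge r$ vectors, and let $\mathcal L_r$ be the family of spaces spanned by $r$ of them. Given $D\ge1$ and $\tau\ge0$, the sketched sparse approximation of [2] is a vector $u_r(\mu)$ in one of these spaces such that

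$$\|\mathbf r(u_r(\mu);\mu)\|_{U'}^\Theta\le D\min_{W\in\mathcal L_r}\min_{w\in W}\|\mathbf r(w;\mu)\|_{U'}^\Theta+\tau\|b(\mu)\|^\Theta_{U'}. \tag{10}$$

Let $\zeta_{r,K}(\mu)$ and $\iota_{r,K}(\mu)$ be the least value of $\zeta_r(\mu)$ and the largest value of $\iota_r(\mu)$ as $U_r$ ranges over $\mathcal L_r$.

**Proposition 4.1.** *Let $\Theta$ be a Gaussian sketch, and assume (7) with $\delta$ replaced by $\delta/\binom Kr$. With probability at least $1-\delta$, for all $\mu\in\mathcal P$ and all $u_r(\mu)$ satisfying (10),*

$$\|u(\mu)-u_r(\mu)\|_U\le\frac{1+\omega}{1-\omega}\,\frac{\iota_{r,K}(\mu)}{\zeta_{r,K}(\mu)}\Big(D\min_{W\in\mathcal L_r}\|u(\mu)-P_Wu(\mu)\|_U+\tau\|u(\mu)\|_U\Big).$$

*Proof.* See the Appendix.

It is therefore enough to take

$$k=\mathcal O\big(\omega^{-2}(r\log(eK/r)+m+\log(1/\delta))\big).$$

For infinite $\mathcal P$, at fixed accuracy and confidence, the bound of [2, Section 4.3] is $\mathcal O((m_Ar+m_b)\log K)$. Theorem 3.4 and the last assertion of Proposition 3.1 show that (8) with $\omega\le1/3$ can require order $\min\{rm,(r+m)/\omega^2\}$ rows of any sketch. For oblivious sketches, a lower bound of order $\omega^{-2}r\log(K/r)$ is given in [15].

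## 5. Conclusion

We have determined, up to absolute constants, the sketch size needed for the minres projection over an arbitrary parameter set. For real problems with $1/\varepsilon\ll m\ll r$ we have determined it to leading order. There a single Gaussian matrix is asymptotically optimal among all sketches, whether oblivious or adapted.

Our lower bounds concern the residual norm in the worst case, and particular problems may admit smaller test spaces. We have not found the leading constant for complex problems or for $m$ at least proportional to $r$. The optimal size of an adapted sketch for a dictionary also remains open, as does the validity of Proposition 3.2 for fast structured sketches.

## Appendix. Proofs of propositions

We use four standard facts about real Gaussian variables [16, 17, 18]. For a set $T$ of unit vectors, write $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$.

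- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **(G2)** Let $G$ be a standard Gaussian matrix with $k$ rows, and let $a_k$ be the mean norm of a standard Gaussian vector in $\mathbb R^k$. Then $\mathbb E\sup_T\|Gx\|\le a_k+w(T)$ and $\mathbb E\inf_T\|Gx\|\ge a_k-w(T)$. Also $0\le\sqrt k-a_k\le1/\sqrt k$. If $G$ has $l\le k$ columns, its smallest singular value has mean at least $\sqrt k-\sqrt l$.
- **(G3)** Suppose centered Gaussian arrays satisfy $\mathbb E(X_{ij}-X_{i'j'})^2\le\mathbb E(Y_{ij}-Y_{i'j'})^2$, with equality when $i=i'$. Then $\mathbb E\max_i\min_jX_{ij}\le\mathbb E\max_i\min_jY_{ij}$.
- **(G4)** The set $T$ contains a $\tau$-net $\mathcal N$ with $\log\#\mathcal N\le Cw(T)^2/\tau^2$.

Here and below, $C$ denotes an absolute constant whose value may change.

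### Proof of Proposition 2.1

Assume first that the linear map defined by $\theta\otimes z\mapsto M(\theta)z$ is injective on $V=\mathbb C^m\otimes\mathbb C^r$. Equip $V$ with the inner product pulled back by this map. We may then regard $g$ as a standard Gaussian vector of $V$, and $P_\theta$, for $\theta\neq0$, as the orthogonal projector onto $E_\theta=\theta\otimes\mathbb C^r$.

*Step 1: a mean that depends only on dimensions.* Let $S^j(V)\subset V^{\otimes j}$ be the space of symmetric tensors. For $\sigma>0$ and a sequence $J=(J_j)_{j\ge0}$ of subspaces $J_j\subset S^j(V)$, put

$$\Phi_J(g)=e^{-\sigma\|g\|^2}\sum_{j\ge0}\frac{\sigma^j}{j!}\|P_{J_j}g^{\otimes j}\|^2 .$$

This quantity increases with $J$. The unitary group of $V$ acts irreducibly on $S^j(V)$, so Schur's lemma gives

$$\mathbb E\,\|P_{J_j}(g/\|g\|)^{\otimes j}\|^2=\dim J_j\Big/\binom{mr+j-1}{j}.$$

The norm $\|g\|$ is independent of $g/\|g\|$, and

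$$\mathbb E\,e^{-\sigma\|g\|^2}\|g\|^{2j}=\frac{(mr+j-1)!}{(mr-1)!}(1+\sigma)^{-mr-j}.$$

With $q=\sigma/(1+\sigma)$, we obtain

$$\mathbb E\,\Phi_J(g)=(1-q)^{mr}\sum_{j\ge0}q^j\dim J_j. \tag{11}$$

*Step 2: detecting $\|P_\theta g\|$.* Fix an integer $\ell\ge1$. Let $J_j(\theta)$ be spanned by the symmetrized products of $j$ vectors, at least $\ell$ of which lie in $E_\theta$. This space does not depend on the inner product. For any complement $E'$ of $E_\theta$, it equals $\bigoplus_{i\ge\ell}S^i(E_\theta)\cdot S^{j-i}(E')$. Taking the orthogonal complement gives

$$\|P_{J_j(\theta)}g^{\otimes j}\|^2=\sum_{i=\ell}^j\binom ji\|P_\theta g\|^{2i}\|g-P_\theta g\|^{2(j-i)}.$$

Summing over $j$ yields

$$\Phi_{J(\theta)}(g)=\pi_\ell(\sigma\|P_\theta g\|^2),\qquad \pi_\ell(x):=e^{-x}\sum_{i\ge\ell}\frac{x^i}{i!}. \tag{12}$$

*Step 3: bounds independent of $\theta$.* The Cauchy decomposition [19] states that

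$$S^j(V)=\bigoplus_{|\nu|=j}\mathbb S_\nu(\mathbb C^m)\otimes\mathbb S_\nu(\mathbb C^r)$$

as a representation of $GL_m\times GL_r$. Here $\nu$ runs over partitions with at most $\min\{m,r\}$ parts, and $\mathbb S_\nu$ is the Schur functor. Let $J^+$ collect the summands with $\nu_1\ge\ell$, and let $J^-$ collect those with $\nu_m\ge\ell$.

The space $J(e_1)$ is the sum of the $GL_m$-weight spaces whose first weight coordinate is at least $\ell$. Every weight of $\mathbb S_\nu(\mathbb C^m)$ has its coordinates in $[\nu_m,\nu_1]$. Hence $J^-\subset J(e_1)\subset J^+$. Since $J^\pm$ are $GL_m$-invariant, the same inclusions hold for every $J(\theta)$ with $\theta\ne0$. The function $\pi_\ell$ is continuous and increasing, so (12) gives

$$\Phi_{J^-}(g)\le\pi_\ell(\sigma Z^-),\qquad\pi_\ell(\sigma Z^+)\le\Phi_{J^+}(g). \tag{13}$$

*Step 4: passage to the limit.* By (11), we have $\mathbb E\Phi_{J^+}=\mathbb P(\nu_1\ge\ell)$ and $\mathbb E\Phi_{J^-}=\mathbb P(\nu_m\ge\ell)$, where the random partition $\nu$ has the law

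$$(1-q)^{mr}q^{|\nu|}\dim\mathbb S_\nu(\mathbb C^m)\dim\mathbb S_\nu(\mathbb C^r).$$

Put $a=\min\{m,r\}$, $c=|m-r|$ and $h_i=\nu_i+a-i$. By Weyl's dimension formula, this law is proportional to

$$\prod_{i<j\le a}(h_i-h_j)^2\prod_{i\le a}\frac{(h_i+c)!}{h_i!}\,q^{h_i}.$$

Let $\sigma\to\infty$. As in [14, Proposition 1.4], convergence of Riemann sums shows that $(\nu_1,\dots,\nu_a)/\sigma$ tends in law to the density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_ix_i^ce^{-x_i}$. This is the joint density of the nonzero eigenvalues of $\Xi\Xi^{\mathrm H}$.

Take $\ell=\lceil\sigma t\rceil$. The Poisson tail $\pi_\ell(\sigma x)$ tends to $1$ for $x>t$ and to $0$ for $x<t$. Taking expectations in (13) and applying Fatou's lemma proves both inequalities.

*Step 5: general pencils.* Apply the result to

$$M_\tau(\theta)z=(M(\theta)z,\ \tau\,\theta\otimes z),\qquad\tau>0, \tag{14}$$

after extending $g$ by independent coordinates. As $\tau\to0$, each unit vector in the range of $M(\theta)$ is a limit of unit vectors in the range of $M_\tau(\theta)$. If $M(\theta)$ is injective, the projectors converge as well. Thus $\liminf Z^+_\tau\ge Z^+$ and $\limsup Z_\tau^-\le Z^-$. Fatou's lemma completes the proof. ∎

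### Proof of Corollary 2.2

We first bound the means of $\lambda_1$ and $\lambda_m$. By [14], $\lambda_1=\lambda_1(m,r)$ has the law of the last passage time through an $m\times r$ array of independent mean-one exponential weights, and $\mathbb E\lambda_1(jm,jr)/j\to(\sqrt r+\sqrt m)^2$. Concatenating paths gives $\mathbb E\lambda_1(jm,jr)\ge j\,\mathbb E\lambda_1(m,r)$. Hence $\mathbb E\lambda_1\le(\sqrt r+\sqrt m)^2$.

Next, write $\Xi=2^{-1/2}[\,I\ \ \mathrm iI\,]\,\Xi'$ with $\Xi'$ a standard real Gaussian $2m\times r$ matrix. The first factor has orthonormal rows, so $\lambda_m\ge\lambda_{\min}(\Xi'\Xi'^{\mathrm T})$. For $2m\le r$, (G2) gives $\mathbb E\lambda_m\ge r-2\sqrt{2rm}$. For $2m>r$ this bound is trivial.

Let $g'$ be an independent copy of the real vector $g$, and set $g_c=(g+\mathrm ig')/\sqrt2$. If $\theta$ is real and $M(\theta)$ is injective, then

$$\|P_\theta g\|^2=2\,\mathbb E_{g'}\|P_\theta g_c\|^2-r.$$

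Proposition 2.1, applied to the complexified pencil, gives

$$\mathbb EZ^-\ge2\,\mathbb E\lambda_m-r\ge r-6\sqrt{rm}.$$

It also gives $\mathbb EZ^+\le2\,\mathbb E\lambda_1-r$ when $M(\theta)$ is injective for all $\theta\neq0$. This restriction is removed by (14) and Fatou's lemma. We have proved (5).

Finally, let $T$ be the set of unit vectors in the ranges, and let $v=\sqrt r+2\sqrt m$. Then $w(T)^2\le\mathbb EZ^+\le v^2-2$, so $w(T)\le v-1/v$. Also $\sqrt k-a_k\le1/v$. Facts (G2) and (G1) now give (6). ∎

### Proof of Proposition 3.1

Let the columns of $\mathbf U$ be a basis of $U_r$. Denote by $E_\mu\subset F_\mu$ the ranges of

$$QR_U^{-1}A(\mu)\mathbf U\qquad\text{and}\qquad QR_U^{-1}[\,A(\mu)\mathbf U\ \ b(\mu)\,].$$

These matrices are values of pencils with $m$ terms and with $r$ and $r+1$ columns, respectively. Moreover, $F_\mu=QR_r(U_r;\mu)$. Over $\mathbb R$, (8) is therefore (6) with $t=\sqrt{2\log(2/\delta)}$.

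Over $\mathbb C$, let $M$ be the second pencil. The map $(\theta,z)\mapsto\operatorname{Re}(M(\theta)z)$ is a real pencil with $2m$ terms and $2(r+1)$ columns. Its ranges contain the real and imaginary parts of all vectors of $F_\mu$. Since $G$ is real, applying (6) to both parts and adding the squares proves (8).

The last assertion is Wielandt's inequality, as in [10]; we recall the argument. Put $\gamma=2\omega/(1+\omega^2)$. By (8), for $x,y\in R_r(U_r;\mu)$,

$$\big|\langle x,y\rangle_U-(1+\omega^2)^{-1}\langle\Theta x,\Theta y\rangle\big|\le\gamma\|x\|_U\|y\|_U.$$

Let $y=R_U^{-1}\mathbf r(u_r(\mu);\mu)$, and let $x$ be its orthogonal projection onto $R_U^{-1}A(\mu)U_r$. The sketched normal equations give $\langle\Theta x,\Theta y\rangle=0$, so $\|x\|_U\le\gamma\|y\|_U$. The minimal squared residual is $\|y\|_U^2-\|x\|_U^2\ge(1-\gamma^2)\|y\|_U^2$. Hence

$$\mathcal E(\Theta)\le\frac{\gamma^2}{1-\gamma^2}=\frac{4\omega^2}{(1-\omega^2)^2}.\qquad ∎$$

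### Proof of Proposition 3.2

We keep the notation $E_\mu\subset F_\mu$. By (6) with $t=r^{1/4}$, the matrix $G$ is injective on every $E_\mu$ with probability tending to one. On this event, the parameters with $F_\mu=E_\mu$ are solved exactly, and we discard them.

For the other parameters, let $\rho_\mu\in F_\mu$ be a unit vector orthogonal to $E_\mu$. Then

$$\mathcal E(\Theta)=\sup_\mu\|x_\mu\|^2,\qquad x_\mu=\arg\min_{x\in E_\mu}\|G(\rho_\mu+x)\|.$$

We have $\langle g,\rho_\mu\rangle^2=\|P_{F_\mu}g\|^2-\|P_{E_\mu}g\|^2$. The two bounds in (5), together with the variance bound in (G1), therefore give

$$\begin{gathered}\mathbb E\sup_\mu\|P_{E_\mu}g\|\le(1+o(1))\sqrt r,\qquad\mathbb E\inf_\mu\|P_{E_\mu}g\|\ge(1-o(1))\sqrt r,\\ \mathbb E\sup_\mu|\langle g,\rho_\mu\rangle|=o(\sqrt r).\end{gathered} \tag{15}$$

Passing to subsequences, we may assume that $k/r\to\kappa\in(1,\infty]$.

*Case $\kappa<\infty$.* We use Gordon's inequality from both sides, as is done for a single convex problem in [20]. The function

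$$f(\eta)=\sqrt{\kappa(1+\eta^2)}-\eta$$

has a unique minimizer $\eta_0=(\kappa-1)^{-1/2}$, and $f(\eta_0)>0$. Fix $\eta>\eta_0$ and define

$$\Lambda^-=\inf_\mu\ \min_{x\in E_\mu,\,\|x\|=\eta}\|G(\rho_\mu+x)\|,\qquad \Lambda^+=\sup_{\mu,\ \|v\|=1}\ \min_{x\in E_\mu,\,\|x\|=\eta_0}\langle v,G(\rho_\mu+x)\rangle .$$

By (G2) and (15), $\mathbb E\Lambda^-\ge(f(\eta)-o(1))\sqrt r$.

For $\Lambda^+$ we apply (G3). The outer index is $(\mu,v)$. The inner index is the coordinate vector of $x$ in an orthonormal basis of $E_\mu$. With $y=(\rho_\mu+x)/\sqrt{1+\eta_0^2}$, we compare

$$X=\langle v,Gy\rangle\qquad\text{and}\qquad Y=\langle g',v\rangle+\langle g,y\rangle,$$

where $g$ and $g'$ are independent standard Gaussian vectors. The squared increments of $Y$ exceed those of $X$ by $2(1-\langle v,v'\rangle)(1-\langle y,y'\rangle)$. This is nonnegative and vanishes when the outer indices agree. The vectors and bases involved range over bounded finite-dimensional sets, so (G3) extends to them by finite approximation. Using (15), we get

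$$\mathbb E\Lambda^+\le\sqrt{k(1+\eta_0^2)}+\mathbb E\sup_\mu\langle g,\rho_\mu\rangle-\eta_0\,\mathbb E\inf_\mu\|P_{E_\mu}g\|\le(f(\eta_0)+o(1))\sqrt r.$$

Both $\Lambda^\pm$ are $\sqrt{1+\eta^2}$-Lipschitz in $G$. Hence $\max\{0,\Lambda^+\}<\Lambda^-$ with probability tending to one. On this event, the minimax theorem gives, for every $\mu$,

$$\min_{\|x\|\le\eta_0}\|G(\rho_\mu+x)\|=\max_{\|v\|\le1}\ \min_{\|x\|\le\eta_0}\langle v,G(\rho_\mu+x)\rangle\le\max\{0,\Lambda^+\}<\Lambda^-,$$

where $x$ ranges over $E_\mu$. The convex function $x\mapsto\|G(\rho_\mu+x)\|$ is thus smaller at some point inside the sphere of radius $\eta$ than anywhere on that sphere. Its minimizer lies inside, so $\mathcal E(\Theta)\le\eta^2$. Choosing $\eta^2<(1+\alpha)\eta_0^2$ settles this case.

*Case $\kappa=\infty$.* Put $\Delta=G^{\mathrm T}G/k-I$ and fix $\tau\in(0,1)$. By (15) and (G4), the set $\{\rho_\mu\}$ contains a $\tau$-net $\mathcal N$ with $\log\#\mathcal N=o(r)$. For fixed $\rho\in\mathcal N$, conditioning on $G\rho$ shows that

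$$\Delta\rho=\Big(\frac{\|G\rho\|^2}k-1\Big)\rho+\frac{\|G\rho\|}k\big(g-\langle g,\rho\rangle\rho\big)$$

for a standard Gaussian vector $g$. By (G1) and (15), for large $r$ and outside an event of probability $Ce^{-\tau^2r/8}$,

$$\big|\|G\rho\|-\sqrt k\big|\le\tau\sqrt r,\qquad|\langle g,\rho\rangle|\le\tau\sqrt r,\qquad\sup_\mu\|P_{E_\mu}g\|\le(1+\tau)\sqrt r.$$

These bounds imply $\sup_\mu\|P_{E_\mu}\Delta\rho\|\le(1+C\tau)\sqrt{r/k}$.

The spaces $F_\mu+\operatorname{span}\{\rho\}$ are ranges of a pencil with $m+1$ terms and $r+2$ columns. By (6) with $t=\sqrt r$, outside an event of probability $2e^{-r/2}$, the compression of $\Delta$ to each of them has norm at most $C\sqrt{r/k}$.

Take a union bound over $\mathcal N$, and approximate each $\rho_\mu$ by a point of $\mathcal N$. With probability tending to one,

$$\sup_\mu\|P_{E_\mu}\Delta\rho_\mu\|\le(1+C\tau)\sqrt{r/k}.$$

The normal equations give $\|x_\mu\|^2+\langle x_\mu,\Delta x_\mu\rangle=-\langle x_\mu,\Delta\rho_\mu\rangle$. Therefore $\|x_\mu\|\le(1+C\tau+o(1))\sqrt{r/k}$ uniformly in $\mu$. Choosing $\tau$ small in terms of $\alpha$ ends the proof. ∎

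### Proof of Proposition 3.3

*Step 1: the problem.* Let $h=r-sd\ge d$, $H=\mathbb K^h$ and $Y=\mathbb K^p\otimes\mathbb K^d$. Put $X_i=e_i\otimes\mathbb K^d$. For $S\subset\{1,\dots,p\}$, put

$$X_S=\bigoplus_{i\in S}X_i,\qquad E_S=H\oplus X_S.$$

Let $\mathbf 1\in H$ be the vector of ones. For $1\le j\le d$, define

$$C_j=\operatorname{diag}(1,\dots,h)-jI+\mathbf 1\mathbf 1^{\mathrm T}.$$

Then $C_je_j=\mathbf 1$, and $C_j$ is invertible. Indeed, if $C_jz=0$, row $j$ gives $\mathbf 1^{\mathrm T}z=0$. The other rows then give $z_i=0$ for $i\ne j$, so $z=0$.

A parameter is a triple $\mu=(S,j,\xi)$. Here $S=\{i_1<\dots<i_s\}$, $1\le j\le d$, and $\xi\in\mathbb K^p$ vanishes on $S$ and has $\|\xi\|\le1$. Write $z\in\mathbb K^r$ as $(z_0,z_1,\dots,z_s)\in H\times(\mathbb K^d)^s$, and let $z_0'$ consist of the first $d$ entries of $z_0$. Define

$$M(\mu)z=\Big(C_jz_0,\ \sum_{l=1}^se_{i_l}\otimes z_l+\xi\otimes z_0'\Big)\in H\oplus Y,\qquad c=(\mathbf 1,0).$$

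Let $M_0(\mu)$ be the same matrix with $\xi$ replaced by $0$. It is real and injective, with range $E_S$. Set

$$A(\mu)=\begin{pmatrix}I&M(\mu)\\M_0(\mu)^{\mathrm T}&0\end{pmatrix},\qquad b=\begin{pmatrix}c\\0\end{pmatrix},\qquad R_U=I,\qquad U_r=\{0\}\oplus\mathbb K^r.$$

Since $\xi$ vanishes on $S$, we have $M_0^{\mathrm T}M=M_0^{\mathrm T}M_0$, so $A(\mu)$ is invertible. The coefficient functions are $1$, $j$, the $p$ entries of $\xi$, and the $sp$ indicators of $i_l=i$. Their number is at most $m$. The residuals are $(c-M(\mu)z,0)$, so we regard $\Theta$ as a map on $H\oplus Y$.

*Step 2: what a good sketch must do.* Assume $\mathcal E(\Theta)\le\varepsilon$, and let $z^\circ=(e_j,0,\dots,0)$. For $\xi=0$, the residual of $z^\circ$ is zero. Every sketched minimizer must then have zero residual, so $\Theta$ is injective on $E_S$.

Let $T_Sy$ be the minimizer of $\|\Theta(y-x)\|$ over $x\in E_S$. The linear map

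$$T_S=M_0(\Theta M_0)^\dagger\Theta$$

does not depend on $j$, factors through $\Theta$, and is the identity on $E_S$.

Take a unit vector $\xi$ vanishing on $S$. Let $y=\xi\otimes e_j\in Y$ and $M_t=M(S,j,t\xi)$, so that $c=M_tz^\circ-ty$. The minimal residual has norm at most $t$. For small $t>0$, the matrix $\Theta M_t$ is injective, and the sketched minimizer has residual

$$-t\big(y-M_t(\Theta M_t)^\dagger\Theta y\big).$$

Dividing by $t$ and letting $t\to0$ gives $\|y-T_Sy\|^2\le1+\varepsilon$. As $y\perp E_S$, we conclude that

$$\|T_S(\xi\otimes e_j)\|^2\le\varepsilon\|\xi\|^2\qquad\text{whenever }\xi\text{ vanishes on }S. \tag{16}$$

*Step 3: the first bound.* Any $y\in Y$ is an orthogonal sum $y_0+\sum_{j=1}^d\xi_j\otimes e_j$, with $y_0\in X_S$ and each $\xi_j$ vanishing on $S$. By (16) and the Cauchy–Schwarz inequality,

$$\|T_Sy\|\le\|y_0\|+\sqrt\varepsilon\sum_j\|\xi_j\|\le\sqrt{1+\varepsilon d}\,\|y\|.$$

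Let $\Pi$ be the orthogonal projector in $Y$ with kernel $Y\cap\ker\Theta$. Its rank is at most $k$. Each standard basis vector $e$ of $Y$ lies in some $X_S$ with $\#S=s$, and then $e=T_Se=T_S\Pi e$. Hence $1\le(1+\varepsilon d)\|\Pi e\|^2$. Summing over $e$ gives $pd\le(1+\varepsilon d)k$.

*Step 4: the second bound.* For a set $J\subset\{1,\dots,p\}$ with $s-1$ elements, define

$$B_J=\sum_{i\notin J}P_{X_i}T_{J\cup\{i\}}.$$

This map factors through $\Theta$ and vanishes on $E_J$. Since $\Theta$ is injective on $E_J$ and $\dim E_J\ge sd$, its rank is at most $k-sd$.

Restrict $B_J$ to $\bigoplus_{i\notin J}X_i$. We obtain a square matrix of order $n_0=(p-s+1)d$ whose diagonal blocks are identities. Let $o_J$ be the sum of the squared Frobenius norms of its off-diagonal blocks. Regroup the pairs $(J,i)$ according to $S=J\cup\{i\}$. By (16),

$$\sum_Jo_J=\sum_{\#S=s}\ \sum_{i'\notin S}\ \sum_{j=1}^d\ \sum_{i\in S}\|P_{X_i}T_S(e_{i'}\otimes e_j)\|^2\le\binom ps(p-s)d\,\varepsilon.$$

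Since $\binom ps/\binom p{s-1}=(p-s+1)/s$, some $J$ has $o_J\le n_0\varepsilon(p-s)/s$. We finish with the inequality $|\operatorname{tr}B|^2\le\operatorname{rank}(B)\|B\|_F^2$, as in Alon's treatment of perturbed identity matrices [21]. It gives

$$k-sd\ge\frac{n_0^2}{n_0+o_J}\ge\frac{sd\,(p-s+1)}{s+\varepsilon(p-s)}.\qquad ∎$$

### Proof of Theorem 3.4

(i) All spaces $R_r(U_r;\mu)$ lie in one space of dimension at most $m(r+1)\le2rm$. A sketch that is isometric on this space has zero excess, so $k^*\le2rm$.

Next, take $\delta=2/e$ in (7). Since $r+m\ge6$, the Cauchy–Schwarz inequality gives

$$k\omega^2\le2(\sqrt{r+1}+2\sqrt m+1)^2\le12(r+m+2)\le16(r+m).$$

For $k=\lceil96(r+m)/\varepsilon\rceil$ we have $\omega^2\le\varepsilon/6$, and hence $4\omega^2/(1-\omega^2)^2\le\varepsilon$. Proposition 3.1 then gives the upper bound in (3).

For the lower bound, use Proposition 3.3 with $s=1$, $d=\lfloor r/2\rfloor\ge r/3$ and $p=\lfloor(m-2)/2\rfloor\ge m/5$. The two inequalities in (9) imply

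$$k^*\ge\frac{pd}{1+\varepsilon\min\{p,d\}}\ge\frac12\min\Big\{pd,\frac{\max\{p,d\}}\varepsilon\Big\}\ge\frac12\min\Big\{\frac{rm}{15},\frac{r+m}{8\varepsilon}\Big\}.$$

(ii) Fix $\alpha>0$ and let $k=\lceil r+(1+\alpha)r/\varepsilon\rceil$. Since $\varepsilon$ is bounded above, $\liminf k/r>1$. By Proposition 3.2, along every sequence of problems a Gaussian sketch has $\mathcal E(\Theta)\le\varepsilon$ with probability tending to one. Applying this to worst-case problems shows that eventually $k^*\le k$.

Conversely, fix $s$ and take $d=\lfloor r/(s+1)\rfloor$ and $p=\lfloor(m-2)/(s+1)\rfloor$. Then $d$, $p$ and $\varepsilon p$ all tend to infinity. The second inequality in (9) gives

$$k^*\ge(1-o(1))\,\frac s{s+1}\Big(1+\frac1\varepsilon\Big)r.$$

Since $\alpha$ and $s$ are arbitrary, (4) follows. ∎

### Proof of Proposition 4.1

The family $\mathcal L_r$ has at most $\binom Kr$ members, each of dimension at most $r$. By Proposition 3.1 and a union bound, (8) holds for all of them with probability at least $1-\delta$. Every vector in (10), including $b(\mu)=\mathbf r(0;\mu)$, is a residual associated with one of these spaces. Hence

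$$\|\mathbf r(u_r(\mu);\mu)\|_{U'}\le\frac{1+\omega}{1-\omega}\Big(D\min_{W\in\mathcal L_r}\|\mathbf r(P_Wu(\mu);\mu)\|_{U'}+\tau\|\mathbf r(0;\mu)\|_{U'}\Big).$$

For $w\in W\in\mathcal L_r$, the norm $\|\mathbf r(w;\mu)\|_{U'}$ lies between $\zeta_{r,K}(\mu)\|u(\mu)-w\|_U$ and $\iota_{r,K}(\mu)\|u(\mu)-w\|_U$. Substituting these bounds gives the claim. ∎

## References

[1] O. Balabanov, A. Nouy. Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation. arXiv:1803.02602.

[2] O. Balabanov, A. Nouy. Randomized linear algebra for model reduction. Part II: minimal residual methods and dictionary-based approximation. arXiv:1910.14378.

[3] T. Taddei. An offline/online procedure for dual norm calculations of parameterized functionals: empirical quadrature and empirical test spaces. *Adv. Comput. Math.* 45, 2019.

[4] B. Bartan, M. Pilanci. Distributed sketching methods for privacy preserving regression. arXiv:2002.06538.

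[5] E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[6] S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. arXiv:1402.3973.

[7] D. Kressner, H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. arXiv:2302.12761.

[8] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[9] Y. Zhang, J. Kileel. Norming sets for tensor and polynomial sketching. arXiv:2506.05174.

[10] P.-G. Martinsson, Y. Nakatsukasa. Fast on-the-fly error estimation for low-rank approximation. arXiv:2612.47622.

[11] A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595.

[12] S. Dartois, B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

[13] E. H. Lieb. The classical limit of quantum spin systems. *Comm. Math. Phys.* 31, 1973.

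[14] K. Johansson. Shape fluctuations and random matrices. *Comm. Math. Phys.* 209, 2000.

[15] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, D. P. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.

[16] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[19] W. Fulton, J. Harris. *Representation Theory: A First Course.* Springer, 1991.

[20] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*, 2015.

[21] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
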